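# The Price of Modularity in Active Diagnosis and Prognosis of Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when local supervisors can enforce diagnosability or prognosability as permissively as a monolithic supervisor. The plant is a live and convergent product of $l$ finite automata, and supervisors disable only observable events. Let $K_d$ be the largest monolithic closed loop with delay at most $d$. The price $\rho(d)$ is the least $e$ such that some modular closed loop lies between $K_d$ and $K_e$. With no assumption on shared events, we prove that $\rho$ is bounded, eventually infinite, or $\Theta(d^k)$ for an integer $1\le k\le l$. The case and the exponent are computable. Every exponent occurs for diagnosis, whereas a finite price for prognosis is at most linear. The delays $d$ for which $K_d$ itself is modular form a computable, ultimately periodic set. We then require both closed loops to be deadlock-free. If every shared event is observable and common to all modules, finiteness of this price is decidable, and a finite price is $O(d^2)$, which is tight for diagnosis. For three modules in a line, finiteness is undecidable.

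## I. Introduction

A discrete-event system (DES) is *diagnosable* if its observations reveal each fault within a bounded delay [2]. It is *prognosable* if they announce each fault in advance. Active diagnosis [3], [4] and active prognosis [5] enforce these properties by supervisory control. For a prescribed delay, maximally permissive monolithic supervisors can be computed [6].

Large plants consist of modules, and one would like to give each module its own supervisor. Hu, Miao, Komenda, and Li [1] introduce modular active diagnosis and prognosis with controllable and normal local supervisors. They leave open when modular enforcement is no more restrictive than monolithic enforcement.

For a fixed specification, the analogous question has been studied through separability [7], coobservability [8], and modified observation consistency [9]. The last is a sufficient condition, and its verification was recently proved undecidable [10]. Diagnosability and prognosability raise a further difficulty, because they do not fix a specification language. Each delay $d$ has its own optimum $K_d$, and the union of these optima may fail the property (Example 1). Testing a single $K_d$ for modularity is a standard computation on regular languages, but the question concerns the whole chain. Moreover, local supervisors that cannot realize $K_d$ may still permit all of it at the cost of a longer delay.

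This paper answers the question and determines that cost. As in the modular part of [1], supervisors disable only observable events, and prognosability means $0$-prognosability. The contributions are the following.

1. We give a decidable necessary and sufficient condition for the cost to be finite. A finite cost grows as a power of $d$ whose exponent is a computable integer, at most the number of modules for diagnosis and at most one for prognosis. Shared events are arbitrary here and, as in [1], the modular closed loop may deadlock (Theorem 1).
2. We compute the set of all $d$ for which local supervisors realize $K_d$ exactly. This result also covers deadlock-free closed loops (Theorem 1). The module-by-module scheme of [1] admits the same analysis (Corollary 1).
3. We show that one fixed automaton and one periodic timer per module attain the optimal order (Theorem 2). For diagnosis, $l$ modules with three states each can force the cost $\Theta(d^l)$ (Theorem 3).
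4. For deadlock-free closed loops, we decide finiteness of the cost when all shared events are observable and common to all modules. A finite cost is then at most quadratic, for any number of modules (Theorem 4). For three modules in a line, the problem is undecidable (Theorem 5).

Several ingredients have precedents. Automata with bounded resettable counters are studied in [11], and nested decompositions yield polynomial degrees for vector addition systems in [12]. Replacing bounds by ticks is the idea behind alternating colors [13] and temporal cost functions [14]. It is applied in [15] to distributed synthesis, where some bound is sought and no permissiveness is required. Theorem 4 uses a fictitious coordinator, as in the common-information approach [16]. Theorem 5 adapts the hidden-test arguments of [17], [18].

Section II defines the price. Section III describes all optimal closed loops at once, and Section IV proves two results on graphs with counters. Section V applies them to modular DESs. Section VI treats deadlock-freeness, and Section VII concludes.

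## II. Preliminaries and Concepts

### A. Plants and closed loops

The plant is the synchronous product $G=\|_{i=1}^l G_i$ of deterministic finite automata (DFAs) over alphabets $\Sigma_i$. It has alphabet $\Sigma$, state set $Q$, and language $L$. We assume that $G$ is *live* (every string of $L$ can be extended) and *convergent* (it has no cycle of unobservable events).

Let $A$ be the set of observable events, let $U\subseteq A$ be the uncontrollable ones among them, and put $A_i=A\cap\Sigma_i$. The projections onto $A$ and $A_i$ are $P$ and $\pi_i$. Put $O=P(L)$. The *estimate* $E(w)$ is the set of states reached by strings with observation $w$. Prefix closure is denoted by an overline.

The prefix-closed, controllable, and normal sublanguages of $L$ are the languages $L\cap P^{-1}(K)$ with
$$K=\overline K\subseteq O,\qquad KU\cap O\subseteq K .$$
We call such a $K$ a *closed loop*. It is *live* if $L\cap P^{-1}(K)$ is live.

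A *local supervisor* is a prefix-closed language $T_i\subseteq A_i^*$ with $T_i(U\cap A_i)\subseteq T_i$. After observing $u$, it enables the events $\sigma$ with $u\sigma\in T_i$. A closed loop is *modular* if it equals $O\cap\bigcap_i\pi_i^{-1}(T_i)$ for some local supervisors $T_i$.

### B. Diagnosability, prognosability, and delay

Fault events are unobservable. Let $\Psi$ be the set of strings of $L$ that end with a fault, and let $N$ be the set of observations of fault-free strings of $L$.

**Definition 1 (Delay).** A pair $(u,v)$ is *pending* if $uv\in N$ and

- for diagnosis, $u=P(s)$ and $v=P(t)$ for some $s\in\Psi$ and $st\in L$;
- for prognosis, $u\in P(\Psi)$.

Then $v$ is a *pending suffix* of $uv$ and a *pending factor* of every extension of $uv$. The *age* of a word is the greatest length of a pending suffix, or $0$ if there is none. The *delay* of a closed loop is the supremum of the ages of its words. ◇

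By convergence, finite delay for diagnosis is diagnosability of the controlled plant [1, Def. 1]. Finite delay for prognosis is prognosability [1, Def. 2] with a uniform bound on the time from alarm to fault. Uniformity is automatic for regular closed loops.

### C. The price of modularity

We use two benchmarks. The *plain* benchmark admits all closed loops, and the *live* benchmark admits only live ones. Both classes are closed under union. Hence each has a largest member $K_d$ of delay at most $d$.

Put $K_\infty=\bigcup_dK_d$. We assume throughout that $K_\infty\neq\emptyset$, that is, monolithic enforcement is possible. Lemma 2 decides this.

**Definition 2 (Price).** For either benchmark, let
$$\rho(d)=\min\{e\mid K_d\subseteq M\subseteq K_e\text{ for some modular }M\},$$
with $\min\emptyset=\infty$. For the live benchmark, define $\rho_{\rm live}(d)$ in the same way, with $M$ also required to be live. ◇

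Both functions are nondecreasing, and each is at most $d$ exactly when $K_d$ is modular. The least modular closed loop containing $K_d$ is
$$M_d=O\cap\bigcap_i\pi_i^{-1}\big(\pi_i(K_d)\,(U\cap A_i)^*\big).\tag{1}$$
Therefore $\rho(d)=\min\{e\mid M_d\subseteq K_e\}$.

In the examples, an alphabet consists of the events displayed, and the fault $f$ is the only unobservable event.

**Example 1.** Let $L(G_1)=\overline{(\varepsilon+f)\,g\,(aa')^*f\,r^*}$ and $L(G_2)=\overline{(\varepsilon+h)\,g\,r^*}$, with only $a$ controllable. For both properties, an observation without $r$ has age equal to its length, and all other observations have age $0$.

For $d\ge2$, $K_d$ permits $\lfloor (d-1)/2\rfloor$ cycles $aa'$ after $g$, and $\lfloor (d-2)/2\rfloor$ cycles after $hg$. Supervisor 1 does not see $h$. Hence $K_d$ is modular exactly for even $d$, and $\rho(d)=2\lceil d/2\rceil$.

Here $K_\infty=O$ is neither diagnosable nor prognosable. Thus the closure under unions stated in [1, Props. 6 and 7] fails for infinite families, and the chain $(K_d)$ must take the place of a supremal language. ■

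**Example 2.** Let $L(G_1)=\overline{fr^*+g^*}$ and $L(G_2)=a^*$, with only $a$ controllable. Both modules are diagnosable. Their product is not, since $fa^m$ looks like $a^m$, so [1, Prop. 9] needs a progress assumption.

A monolithic supervisor can disable $a$ until $g$ or $r$ occurs. Hence $ga^*\subseteq K_d$ for diagnosis. It follows that $a^*\subseteq M_d$ and $\rho(d)=\infty$. ■

We use the following classical results.

- **(F1)** The letter-count vectors of a regular language are effectively definable in Presburger arithmetic [19]. Definable subsets of $\mathbb N$ are effectively ultimately periodic. Definable functions $\mathbb N\to\mathbb N$ are eventually affine on each residue class of some modulus [20].
- **(F2)** If two players alternately choose letters from finite alphabets under an $\omega$-regular winning condition, then the winner and a finite-state winning strategy are computable [21].
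- **(F3)** From each position of a parity game on a countable graph, one player has a positional winning strategy [22].

## III. Characterization of Optimal Closed Loops

A *monitor* is a DFA that generates $O$ and has $n$ counters, initially zero. Each transition increments all counters and then resets a specified subset. Let $Y$ be its state set, and let $y(w)$ and $x(w)\in\mathbb N^n$ be its state and counter vector after $w$.

**Lemma 1.** For each property, one can construct a monitor with $n\le|Q|$ and $|Y|\le2^{\mathrm{poly}(|Q|)}$ such that $y(w)$ determines $E(w)$ and the age of $w$ is $\max_jx_j(w)$.

*Proof.* Start with the observer of $G$, where plant states carry a flag for past faults. It determines $E(w)$ and membership in $N$ and in $P(\Psi)$.

For prognosis, add a phase. A word is *certain* if it is outside $N$. A word of $N$ is *alarmed* if it has a prefix in $P(\Psi)$, and *quiet* otherwise. Use one counter, reset on every transition except those between alarmed states.

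For diagnosis, let $w\in N$. Define $a_w(q)$ as the largest $|P(t)|$ such that $s\in\Psi$, $P(st)=w$, and $st$ leads to $q$, if such strings exist. Suppose $w\sigma\in N$. Then $a_{w\sigma}(q')$ is the maximum of the defined values $a_w(q)+1$ over the states $q$ that lead to $q'$ with observation $\sigma$. If there is no such value, it is $0$ or undefined, as the observer determines.

Store the distinct values of $a_w$ in counters. Record in the state their order and their assignment to plant states. This record determines which counter supplies each maximum. Reset all other counters, and use one of them for the value $0$ if needed. Outside $N$, reset all counters. ∎

Let $\Gamma(y)$ consist of the sets $\gamma$ of events defined at $y$ that contain all uncontrollable events defined at $y$. For the live benchmark, also require that every state of the estimate has a transition that is unobservable or in $\gamma$. Adding events defined at $y$ preserves membership in $\Gamma(y)$.

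A *control tree* from $y$ is a nonempty prefix-closed set of words readable from $y$ in which the outgoing events of each node form a member of $\Gamma$ at that node's state. The nonempty closed loops of the benchmark are exactly the control trees from $y(\varepsilon)$.

Call $(y,x)$ *$d$-safe* if some control tree from $y$ keeps all counters at most $d$ when they start from $x$. Then
$$w\in K_d\iff (y(u),x(u))\text{ is $d$-safe for every prefix $u$ of $w$}.\tag{2}$$
Indeed, the subtrees of $K_d$ witness safety. Conversely, the words satisfying the right side form a control tree, if there are any, since $\Gamma(y)$ is upward closed.

For fixed $d$, safety is a greatest fixed point on a finite set, so $K_d$ is effectively regular. The next lemma describes all large $d$ together. Vector inequalities are componentwise, and a scalar stands for a constant vector.

**Lemma 2.** One can compute a number $c$ and sets $Z(y)\subseteq\{0,\dots,c\}^n$ such that, for all $d\ge c$, the pair $(y,x)$ is $d$-safe if and only if $x+z\le d$ for some $z\in Z(y)$.

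*Proof.* Let $W$ be the set of $y$ such that $(y,0)$ is $d$-safe for some $d$. A tree witnessing safety visits only states of $W$.

Fix a counter $j$ and put $W_0=\emptyset$. Let $W_{h+1}$ consist of the states $y\in W$ having some $\gamma\in\Gamma(y)$ in which every event leads to $W$ and either resets $j$ or leads to $W_h$. If $(y,x)$ is $d$-safe, then $y\in W_{d-x_j+1}$, by downward induction on $x_j$. The increasing sequence $(W_h)$ therefore exhausts $W$, and $W_{|Y|}=W$.

Thus a reset of $j$ can be forced within $|Y|$ steps while staying in $W$. Serving the counters cyclically shows that $(y,0)$ is $b$-safe for all $y\in W$, where $b=n|Y|$. Define
$$c=n(b+1)+b,\qquad Z(y)=\{z\in\{0,\dots,c\}^n\mid (y,c-z)\text{ is $c$-safe}\}.$$

(If) Take a tree witnessing $z\in Z(y)$. Counter $j$ gains at most $z_j$ before its first reset and is at most $c\le d$ afterwards. The same tree witnesses that $(y,x)$ is $d$-safe.

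(Only if) Put $s=d-x$ and $z_j=\min(s_j,c)$. Consider the $n+1$ disjoint intervals $[\theta,\theta+b]$ with $\theta=0,b+1,\dots,n(b+1)$. Choose one that contains no $s_j$. Follow the given tree for $\theta$ steps. From each state $y'$ then reached, follow a tree witnessing that $(y',0)$ is $b$-safe.

In the resulting tree, no counter goes more than $\theta+b\le c$ steps without a reset. If $s_j>\theta+b$, counter $j$ therefore gains at most $z_j$ before its first reset. If $s_j<\theta$, the given tree resets it by step $s_j+1\le\theta$, with the same conclusion. Hence $z\in Z(y)$ and $x+z\le d$. ∎

In particular, $W=\{y\mid Z(y)\ne\emptyset\}$, and $K_\infty$ is the regular language of words whose run stays in $W$. Moreover,
$$w\in K_\infty\text{ and all prefixes of $w$ have age}\le a\quad\Longrightarrow\quad w\in K_{a+c}.\tag{3}$$

## IV. Growth of Counters in Comparison Graphs

By (1), a local supervisor must permit an observation whenever some word of $K_d$ explains it. We will follow the true observation and one explanation per module simultaneously.

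**Definition 3 (Comparison graph).** A *comparison graph* is a finite directed multigraph $H$ whose vertex set $V$ is reachable from an initial vertex. It has *tracks* $0,\dots,l$, each with at most $n$ counters.

Each edge *moves* some of the tracks. A move increments all counters of the track and then resets a specified subset. A move of a track $i\ge1$ also carries a *guard* vector $z$ with entries in $\{0,\dots,c\}$. Edges that move track $0$ are *real*.

A path from the initial vertex, with counters starting at zero, is *$d$-valid* if $x+z\le d$ after every guarded move, where $x$ is the counter vector of the moving track. Let $\alpha(d)$ be the supremum of the values of track-$0$ counters on $d$-valid paths. ◇

A *free cycle* is a closed walk with three properties:

- it contains a real edge;
- it never resets some counter of track $0$;
- it resets every counter of every track $i\ge1$ that it moves.

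A track $i\ge1$ *limits* a subgraph $C$ if it moves in $C$ and one of its counters is never reset in $C$. Let $C^-$ be $C$ without the edges that move a limiting track. For a subgraph $F$, define
$$\deg F=\max_C\begin{cases}\infty&\text{if no track limits }C,\\ 1+\deg C^-&\text{otherwise.}\end{cases}$$
Here $C$ ranges over the strongly connected components of $F$ that contain a real edge, and the empty maximum is $0$. Each level of the recursion removes a moving track, so a finite degree is at most $l$.

Let $H_j$ be $H$ without the edges that reset counter $j$ of track $0$. Put $k(H)=\max_j\deg H_j$.

We say that a function of $d$ has *degree* $0$ if it is bounded, degree $k\ge1$ if it is $\Theta(d^k)$, and degree $\infty$ if it is eventually infinite.

**Proposition 1.** The function $\alpha$ has degree $k(H)$, with computable constants and thresholds. Moreover, $k(H)=\infty$ if and only if $H$ has a free cycle.

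*Proof.* *Upper bound.* Suppose $\deg F\le k<\infty$. We show by induction on $k$ that a factor of a $d$-valid path lying in $F$ has $O(d^k)$ real edges.

The factor visits each component in one interval and uses fewer than $|V|$ edges between components. This settles $k=0$. Inside a component $C$ with a real edge, each limiting track moves at most $d$ times. These moves cut the interval into at most $ld+1$ pieces lying in $C^-$, and each piece has $O(d^{k-1})$ real edges.

The value of counter $j$ of track $0$ is the number of real edges in a suffix lying in $H_j$. This gives the upper bound.

*Lower bound.* Let $\deg H_j=k$ with $1\le k<\infty$. The recursion gives strongly connected subgraphs $C_1\supseteq\dots\supseteq C_k$ of $H_j$ such that $C_{t+1}\subseteq C_t^-$ and $C_k$ has a real edge. Fix a vertex of $C_k$. Let $\omega_t$ be a closed walk at that vertex that uses exactly the edges of $C_t$. For $m\ge1$, put
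$$p_k=\omega_k^m,\qquad p_t=(\omega_t\,p_{t+1})^m\quad(t<k).$$
Follow a fixed path to the vertex, and then follow $p_1$. Counter $j$ of track $0$ reaches at least $m^k$.

Consider a track $i\ge1$ that moves in $C_1$, and let $t$ be the last index such that it moves in $C_t$. It moves $O(m)$ times in $p_t$, which bounds its counters if $t=1$. If $t>1$, it does not limit $C_{t-1}$, so each $\omega_{t'}$ with $t'<t$ resets all its counters. The walk $p_1$ consists of these walks and of copies of $p_t$, and every copy is immediately preceded by $\omega_{t-1}$. Thus its counters again stay $O(m)$.

The path is therefore $d$-valid for some $d=O(m)$, and $\alpha(d)=\Omega(d^k)$. All constants in the two bounds can be read from $H$.

*Infinite degree.* If $k(H)=\infty$, the recursion meets a component that has a real edge and no limiting track. A closed walk through all its edges is a free cycle. Repeating any free cycle keeps the guarded counters bounded and makes a track-$0$ counter diverge. Thus $\alpha$ is eventually infinite, which by the upper bound forces $k(H)=\infty$. ∎

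In the linear case the counters can be described exactly.

**Proposition 2.** Suppose $k(H)\le1$. One can compute $d_0$ and, for each vertex $v$, a Presburger formula defining the pairs $(d,x)$ such that $d\ge d_0$ and some $d$-valid path ends at $v$ with track-$0$ vector $x$.

*Proof.* Put $\lambda=(2ln+1)|V|$ and $d_0=\lambda+2c$, and let $d\ge d_0$.

*Shortening a factor.* In a factor of a $d$-valid path, retain the first and last reset of each guarded counter. Delete cycles from the segments that these edges delimit until all segments are simple. The new factor has length less than $\lambda$.

Before its first reset, and from its last reset on, a guarded counter is no larger than it was. In between, it is less than $\lambda\le d-c$. Hence the whole path remains $d$-valid.

*Paths of linear length suffice.* Take the shortest suffix containing the last reset of every track-$0$ counter, or the whole path if one of them is never reset. This suffix has at most $\alpha(d)+1=O(d)$ real edges. Shorten the part before it, and shorten each of its maximal factors without real edges. The endpoint and the final track-$0$ vector are unchanged. The length is now at most $Bd$ for a computable integer $B$.

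*Describing a short piece.* Since $d-c\ge d/2$, such a path consists of $2B$ pieces of length at most $d-c$, some possibly empty. Once a counter has been reset in a piece, its guards hold for the rest of that piece. For a piece and a counter $\xi$, record the following data.

- Whether $\xi$ is reset.
- The number $t_\xi$ of moves of its track after its last reset, counting all moves if it is not reset.
- If $\xi$ is guarded, a number $h_{\xi,z}$ for each $z\le c$. Among the moves strictly before the first reset of $\xi$, take the last one whose guard for $\xi$ is $z$. Then $h_{\xi,z}$ is its position among the moves of the track in the piece, or $0$ if there is no such move.

From starting values $x_\xi$, the guards of the piece hold exactly when $x_\xi+h_{\xi,z}+z\le d$ whenever $h_{\xi,z}>0$. The final value of $\xi$ is $t_\xi$ if it is reset, and $x_\xi+t_\xi$ otherwise.

A finite automaton can check an annotation that marks the edges counted by each of these numbers. By (F1), the possible tuples of endpoints, length, and recorded data are Presburger definable. So is the effect of a piece of length at most $d-c$ whose guards hold. Compose this relation $2B$ times. ∎

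## V. Active Diagnosis and Prognosis for Modular DESs

### A. The price function

We associate a comparison graph $H_G$ with the plant. Its vertices are the reachable tuples $(y_0,\dots,y_l)$ with $y_0\in Y$ and $y_i\in W\cup\{\bot\}$ for $i\ge1$. Initially all entries are $y(\varepsilon)$.

A track *reads* an event by taking the monitor transition with its resets. If $i\ge1$, the new state $y_i'$ must lie in $W$, and there is one edge for each choice of guard in $Z(y_i')$. There are three kinds of edges.

1. Track $0$ reads $\sigma$. For each $i$ with $\sigma\in A_i$, either track $i$ also reads $\sigma$, or $y_i=\bot$ and $\sigma\in U$.
2. A single track $i\ge1$ reads an event outside $A_i$.
3. An entry $y_i$ with $i\ge1$ becomes $\bot$, and no track moves.

Let $d\ge c$. By (2) and Lemma 2, the guards of track $i$ can be satisfied exactly when it reads a word of $K_d$. By (1), the words read by track $0$ on $d$-valid paths are exactly the words of $M_d$.

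**Theorem 1.** For diagnosis and prognosis, and for either benchmark, the following hold.

1. The price $\rho(d)$ is finite for all $d$ if and only if every vertex of $H_G$ has $y_0\in W$ and $H_G$ has no free cycle.
2. In that case $\rho$ has degree $k(H_G)\le l$. For prognosis, $k(H_G)\le1$. The condition and the degree are computable in time $2^{\mathrm{poly}(l,|Q|)}\,\mathrm{poly}(|\Sigma|)$.
3. Whether or not $\rho$ is finite, the set $\{d\mid K_d\text{ is modular}\}$ is effectively ultimately periodic. If $\rho$ has degree $1$, it is eventually affine on each residue class of some modulus.

*Proof.* Every finite path is $d$-valid for large $d$. Hence, if some vertex has $y_0\notin W$, then $M_d\not\subseteq K_\infty$ and $\rho(d)=\infty$ beyond a computable threshold. Otherwise $M_d\subseteq K_\infty$, and (3) gives
$$\alpha(d)\le\rho(d)\le\alpha(d)+c\qquad(d\ge c).$$
Proposition 1 now yields item 1 and the degree. The sets $Z(y)$ come from a fixed point on $|Y|(c+1)^n$ pairs, and the degree is computed in time polynomial in the size of $H_G$. This gives the time bound.

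For prognosis, phases change only in the order quiet, alarmed, certain. So each track has constant phase, or is constantly $\bot$, on a strongly connected subgraph $C$. A guarded track that is alarmed and moves limits $C$. Any other guarded track resets its counter at each move and limits no subgraph of $C$. Thus no track limits a component of $C^-$, and $\deg C^-\in\{0,\infty\}$. A finite degree is therefore at most $1$.

For item 3, recall that $K_d$ is modular exactly when $\rho(d)\le d$. If the degree of $\rho$ is at least $2$, this fails beyond a computable threshold.

Suppose the degree is at most $1$, and let $d\ge d_0$ and $e\ge c$. Since $M_d$ is prefix-closed, $\rho(d)>e$ holds exactly when some $d$-valid path ends with a track-$0$ pair $(y_0,x)$ such that
$$x+z\not\le e\quad\text{for all }z\in Z(y_0).$$
By Proposition 2, this is a Presburger condition on $(d,e)$. Set $e=d$ and apply (F1).

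In both cases, the finitely many remaining $d$ are settled by comparing the regular languages $M_d$ and $K_d$. Finally, in degree $1$ we have $\rho(d)>c$ for large $d$. The same condition then defines $\rho$ on those $d$, and (F1) gives the last claim. ∎

The scheme of [1] computes each supervisor from its own module alone. Let $K^i_e$ be the optimum of $G_i$ for delay $e$. With delays made explicit, the scheme produces $J_e=O\cap\bigcap_i\pi_i^{-1}(K^i_e)$.

**Corollary 1.** For either property and either benchmark, the following hold.

1. It is decidable whether every $K_d$ is contained in some $J_e$. If so, $e=O(d)$ suffices.
2. It is decidable whether every $J_e$ is contained in some $K_d$. If so, $d=O(e^l)$ suffices.
3. The set $\{d\mid J_d=K_d\}$ is effectively ultimately periodic.

*Proof.* Section III applies to each $G_i$. If all optima of some module are empty, then all $J_e$ are empty and the claims are immediate. Assume otherwise.

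For item 1, note that $K_d\subseteq J_e$ means $\pi_i(K_d)\subseteq K^i_e$ for all $i$. For each $i$, use a comparison graph with one guarded track, which runs the global monitor. Track $0$ runs the monitor of $G_i$ on the events of $A_i$.

For item 2, let track $0$ run the global monitor, and let guarded track $i$ run the monitor of $G_i$ on the events of $A_i$.

The proof of Theorem 1 applies to the least parameter that makes each inclusion true. It also shows that each inclusion holds with $e=d$ on an effectively ultimately periodic set. Intersecting these sets gives item 3. ∎

### B. Supervisor synthesis

A *marked word* carries a bit on each letter, and a letter with bit $1$ is a *tick*. Marks are ignored when we test membership in an unmarked language.

Let $D_i$ be the set of marked words $u$ over $A_i$ that have a *witness*. A witness is a word $w\in K_\infty$ with $\pi_i(w)=u$ in which no pending factor contains three ticks of $u$.

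**Lemma 3.** The language $D_i$ is prefix-closed and effectively regular. There is a constant $\kappa\ge c$ such that the following hold.

1. If $u\in\pi_i(K_d)$ and every factor of $u$ with three ticks is longer than $d$, then $u\in D_i$.
2. If $u\in D_i$ and every factor of $u$ of length $m\ge1$ has a tick, then $u\in\pi_i(K_{\kappa m})$.

*Proof.* A DFA recognizes witnesses by running the monitor inside $W$ and counting, up to three, the ticks since the last reset of each counter. Let $S$ bound its number of states for all $i$. Its language is prefix-closed, and $D_i$ is its projection.

Item 1 holds because pending factors of words in $K_d$ have length at most $d$.

For item 2, take a shortest witness. It has fewer than $S$ consecutive letters outside $A_i$. Each pending factor has fewer than $3m$ letters of $A_i$, and hence length at most $3mS$. By (3), $\kappa=3S+c$ works. ∎

**Theorem 2.** Suppose $\rho$ has finite degree $k$. For every $d$, there are local supervisors whose closed loop $M$ satisfies $K_d\subseteq M\subseteq K_{O(d^k)}$. Each consists of a computable DFA independent of $d$ and one counter modulo $d+1$.

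*Proof.* Supervisor $i$ marks every $(d+1)$-th event it observes. It enables a controllable event exactly when the extended marked word lies in $D_i$. Lemma 3 gives $M_d\subseteq M\subseteq M_{\kappa(d+1)}$, and Theorem 1 completes the proof. ∎

### C. Tightness

**Theorem 3.** For all $1\le k\le l$, there is a plant of $l$ modules, each with at most three states and with all shared events observable, whose prices $\rho$ and $\rho_{\rm live}$ for diagnosis are $\Theta(d^k)$.

*Proof.* First let $k=l$. Use controllable events $a_1,\dots,a_{l+1}$ and uncontrollable alarms $r_1,\dots,r_l$, all observable. Module $i$ has the events $a_i$ and $a_{i+1}$, all alarms, and a private fault $f_i$. Its transitions are as follows.

- The initial state $0$ has loops on $a_i$ and $a_{i+1}$, and $f_i$ leads to state $1$.
- State $1$ has a loop on $a_i$, and $r_i$ leads to state $2$.
- Each $r_j$ with $j\neq i$ leads from states $0$ and $1$ to state $2$.
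- State $2$ has loops on all alarms.

Thus $a_{i+1}$ certifies that module $i$ is healthy. A pair $(u,v)$ is pending exactly when $uv$ has no alarm and $v$ omits one of $a_2,\dots,a_{l+1}$.

*Lower bound.* Let $d\ge2l$ and $m=\lfloor d/l\rfloor-1$. Put $w_1=a_1^m$ and $w_{j+1}=(w_ja_{j+1})^m$. Then $\pi_i(w_l)$ is a prefix of $(a_i^ma_{i+1})^\omega$.

After each letter of this infinite word, insert in a fixed order the $l-1$ events $a_j$ with $j\notin\{i,i+1\}$. The result has period $(m+1)l\le d$ and contains every $a_j$. Consider the supervisor that enables only its next letter and the alarms. Its closed loop is live and has delay at most $d$.

Hence $\pi_i(w_l)\in\pi_i(K_d)$ for every $i$, and $w_l\in M_d$. Since $w_l$ omits $a_{l+1}$, its age is $|w_l|\ge m^l$.

*Upper bound.* Let $d\ge1$. Supervisor $i$ forbids $a_i^{d+1}$ as a factor of its observation. If $i\ge2$, it also forbids $a_{i+1}^{d+1}$. The closed loop contains $K_d$. It is live, because each of the $l$ supervisors disables at most one of the $l+1$ events $a_j$, and an alarm is possible after any fault.

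Let $n_i$ count the occurrences of $a_i$ in a pending factor. Then $n_i\le d(n_{i+1}+1)$ for $1\le i\le l$, and $n_{i+1}\le d(n_i+1)$ for $2\le i\le l$. Some $n_j$ with $j\ge2$ is zero. Therefore every $n_i$ is less than $(d+1)^l$.

For $k<l$, use $k$ such modules and add one-state modules that loop on the alarms. ∎

## VI. Deadlock-Free Modular Enforcement

This section uses the live benchmark. If $K_d$ is modular, its local supervisors cannot deadlock. Otherwise $M_d$ may contain deadlocks, and the supervisors may have to permit more than $M_d$ to avoid them.

### A. Modules with common shared events

Let $\Sigma_s$ be the set of events that belong to at least two modules. All other events are *private*.

**Theorem 4.** Suppose every event of $\Sigma_s$ is observable and belongs to every module. For diagnosis and for prognosis, $\rho_{\rm live}$ is either eventually infinite or $O(d^2)$, and it is decidable which holds. In the second case, the bound is attained by supervisors consisting of a computable DFA independent of $d$ and two counters modulo $d+1$.

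The quadratic bound is tight for diagnosis, by Theorem 3 with $k=l=2$.

*Proof.* We may assume $\Sigma_s\ne\emptyset$, by adding an event that is never possible. Subscripts refer to the individual modules. Unobservable events are private, and local observations with the same shared letters can be interleaved. Hence $E(w)=\prod_iE_i(\pi_iw)$, and
$$(u,v)\text{ is pending}\iff\begin{cases}\pi_j(uv)\in N_j\text{ for all }j,\text{ and}\\(\pi_iu,\pi_iv)\text{ is pending in $G_i$ for some }i.\end{cases}\tag{4}$$

*Step 1: local games.* Complete the monitor of $G_i$ with a sink that has empty estimate and resets all counters. Call a letter of a local word a *release* if every counter has been reset since the previous release of the same kind, private or shared. For the first release of a kind, count from the start. Resets at the letter itself are included.

A locally pending factor has at most one release of each kind. If all counters are reset infinitely often, each kind that occurs infinitely often has infinitely many releases.

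Let $\mathcal A_i$ be a complete DFA on marked local words $u$ whose state determines:

- the estimate $E_i(u)$;
- membership of $u$ in $N_i$ and in $D_i$;
- whether $u$ has a pending suffix, possibly empty;
- whether its last letter is a release.

A *pattern* is a set $\gamma$ with $U\cap A_i\subseteq\gamma\subseteq A_i$. The pair $(u,\gamma)$ *displays* the following facts:

- the symbol $\mathsf n$, if $u\in N_i$;
- the symbol $\mathsf p$, if $u$ has a pending suffix;
- the set of events of $\gamma\cap\Sigma_s$ defined at $q$, for each $q\in E_i(u)$ at which no unobservable event and no private event of $\gamma$ is defined.

A *label* is a tuple $(F_1,\dots,F_l)$ of sets of facts such that there are no event sets $R_i\in F_i$, one for each $i$, with $\bigcap_iR_i=\emptyset$. It is *open* if every $F_j$ contains $\mathsf n$. It is *$i$-critical* if some $F_j$ with $j\ne i$ contains $\mathsf p$.

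Suppose a label is assigned to each marked shared word $s$. The local game of module $i$ builds a marked word $u$. Its position consists of the shared projection $s$ of $u$ and the state of $\mathcal A_i$.

The supervisor chooses a pattern $\gamma$. The pattern is *legal* if the displayed facts lie in $F_i(s)$, and if $\gamma$ contains each $\sigma$ such that $u\sigma\in D_i$ for some mark on $\sigma$. An illegal choice loses. The opponent then chooses a letter of $\gamma$ and its mark, and loses if $\gamma$ is empty.

We define *good* moves in terms of the label and word reached. A shared move is good if the label is not open or the letter is a release. A private move is good if the label is not open, or the word is outside $N_i$, or the letter is a release and the label is not $i$-critical. Moves have the following priorities.

| Move | Good | Not good, tick | Not good, no tick |
|---|---|---|---|
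| Shared | 6 | 5 | 4 |
| Private | 2 | 1 | 0 |

The supervisor wins an infinite play if the largest priority that occurs infinitely often is even.

*Step 2: the global game.* In each round, Coordinator announces a label and, for each $i$, a map from the states of $\mathcal A_i$ to patterns. Environment replies with a marked shared letter.

A local play *follows* a global play if it uses the announced labels and maps, and its shared letters form an initial segment, finite or infinite, of the replies. Coordinator wins if no such local play is lost by its supervisor.

A Büchi automaton can guess a lost local play, since the private moves within one round are paths in a finite graph. The condition is thus $\omega$-regular, and (F2) decides the winner.

*Step 3: if Coordinator wins, then $\rho_{\rm live}(d)=O(d^2)$.* Fix a finite-state winning strategy. Each supervisor marks every $(d+1)$-th shared event and every $(d+1)$-th private event that it observes. It runs Coordinator's strategy on the shared events, runs $\mathcal A_i$, and applies the announced pattern. All supervisors compute the same label, and all their patterns are legal. Let $M$ be their closed loop.

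Among any three ticks, two are of the same kind. By Lemma 3(1) and legality, $K_d\subseteq M$. A deadlock would display event sets with empty intersection, so $M$ is live.

Let $m$ bound the size of the product of Coordinator's machine with any $\mathcal A_j$. A factor of a local play without good shared moves has at most $m$ shared ticks. Otherwise the product state after two of these ticks coincides, and repeating the segment between them gives a lost play. Likewise, a private factor without good moves has at most $m$ ticks.

Now let $(u,v)$ be pending with $uv\in M$, and choose $i$ by (4). Throughout $v$, every local word lies in its $N_j$, the label is open, and $\mathsf p\in F_i$. Hence, during $v$, module $i$ makes at most one good move of each kind, and no other module makes a good private move.

It follows that $v$ has at most $2m+1$ shared ticks, and so $O(d)$ shared letters. Each factor of $v$ without shared letters has at most $2m+1$ ticks per module, and so has length $O(d)$. Thus $|v|=O(d^2)$.

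*Step 4: a winning Environment must tick often.* Suppose now that Environment wins with a finite-state strategy $\tau$. Call a finite sequence of rounds *clean* if no local play is lost within these rounds, whether by an illegal pattern or by an infinite private continuation. A DFA recognizes clean histories by storing the sets of states in which each round can be entered.

There is an $m_0$ such that no clean history consistent with $\tau$ has $m_0$ consecutive replies without a tick. Otherwise, the states of $\tau$ and of this DFA would repeat together within such a stretch. Coordinator could repeat the intervening rounds forever. The play would stay clean and have finitely many shared ticks, so Coordinator would win.

Let $X$ be the set of marked shared words without $m_0$ consecutive non-ticks. Let $m_1$ bound the sizes of the $\mathcal A_i$, and take $d\ge\kappa(m_0m_1+1)$. Assume, for a contradiction, that local supervisors $T_i$ give a live closed loop $M\supseteq K_d$ of finite delay.

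*Step 5: the supervisors $T_i$ yield labels and local strategies.* Put $\gamma_i(u)=\{\sigma\mid u\sigma\in T_i\}$. Let $F_i(s)$ contain all facts displayed by pairs $(u,\gamma_i(u))$ such that $u\in T_i$ has shared projection $s$, ignoring marks. These tuples are labels. Indeed, event sets with empty intersection would give a deadlock of $M$ after interleaving the corresponding words.

An infinite local play in which the supervisor uses $\gamma_i$ satisfies the parity condition. To see this, consider the two odd priorities.

- If the decisive priority is $5$, the labels are eventually open and some local counter is eventually never reset. Interleave long prefixes of the play with words of $T_j\cap N_j$ that have the same shared letters. By (4), $M$ has infinite delay.
- If it is $1$, the last label is open and the play stays in $N_i$. If some counter is eventually never reset, argue as before. Otherwise the label is $i$-critical. In the interleaving, choose for another module a word displaying $\mathsf p$, and put the private tail of module $i$ last. Again (4) gives infinite delay.

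Truncate the local game by letting the supervisor win as soon as $s$ leaves $X$. We claim that the supervisor wins the truncated game.

If not, the opponent has a positional winning strategy by (F3). Play $\gamma_i$ against it. By the preceding argument, the play must reach a first word $u$ at which $\gamma_i(u)$ is illegal. This word has no $m_1$ consecutive private non-ticks. Otherwise a position would repeat, and the supervisor could win by repeating a legal cycle with priorities $0$ and $2$ only.

Since also $s\in X$, every factor of $u$ of length $m_0m_1$ has a tick. By Lemma 3(2), $u\sigma\in D_i$ then implies $u\sigma\in\pi_i(K_d)\subseteq T_i$. The displayed facts lie in $F_i(s)$ by definition. So $\gamma_i(u)$ is legal, a contradiction that proves the claim.

*Step 6: Coordinator beats $\tau$.* By (F3), each supervisor has a positional winning strategy $g_i(s,\cdot)$ in its truncated game. After the replies $s$, let Coordinator announce $(F_i(s))_i$ and the maps $g_i(s,\cdot)$.

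If the history against $\tau$ is clean, then $s\in X$ by Step 4. The next round is then clean too, since the local plays follow winning strategies. By induction the replies never leave $X$, and no local play is lost. This contradicts the choice of $\tau$. Hence $\rho_{\rm live}(d)=\infty$ for all $d\ge\kappa(m_0m_1+1)$. ∎

### B. Modules in a line

**Theorem 5.** For diagnosis and for prognosis, it is undecidable whether $\rho_{\rm live}(d)$ is finite for all $d$. This holds for three modules in a line with all shared events observable.

*Proof.* Post's correspondence problem asks whether two given morphisms $\varphi_1,\varphi_2:I_1^*\to I_2^*$ agree on a nonempty word. It is undecidable [23]. Take $I_1$ and $I_2$ disjoint.

For $i=1,2$, module $i$ is a *player*. It repeatedly chooses a symbol of $I_i\cup\{\#_i\}$ by a private controllable event. It then reports the symbol by an uncontrollable event shared only with module 3.

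Module 3, the *referee*, has only uncontrollable events and works in attempts. In each attempt it privately selects $\varphi\in\{\varphi_1,\varphi_2\}$, reads blocks $u\#_1$ and $v\#_2$, and tests whether $u\ne\varepsilon$ and $\varphi(u)=v$. It listens to one player at a time and accepts any report from that player. Finite memory suffices, since after each letter of $u$ it reads the corresponding part of $v$. When the test fails, it reads the rest of both blocks and starts a new attempt. When the test succeeds, it stops listening, executes the fault $f$, and loops on a private event $r$.

The fault may also occur once at the very start of the referee's run, without affecting its later behavior. Only $f$ is unobservable. The plant is live and convergent. For both properties, an observation without $r$ has age equal to its length, and all other observations have age $0$.

A monolithic supervisor can wait for the selection of $\varphi$ and then force a matching pair of blocks. So $K_\infty\neq\emptyset$.

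*The instance has a solution $u$.* Words of $\pi_i(K_d)$ have length at most $d+1$ for $i=1,2$, because a player executes at most one event after a success. Let supervisor $i$ permit everything during its first $d+1$ events. It then forces $\#_i$ until $d+2$ blocks have been chosen in total. From then on, the two supervisors repeatedly force $u\#_1$ and $\varphi_1(u)\#_2$.

The closed loop is live and contains $K_d$. Some attempt among the first $d+3$ succeeds, so its delay is $O(d)$.

*The instance has no solution.* Consider any nonempty live modular closed loop. For each player, fix a maximal sequence of choices, finite or infinite, that its supervisor permits. This sequence does not depend on the referee, because the supervisor sees only its own choices and reports.

Let the players follow these sequences, choosing as early as possible. If both sequences contain a complete block for the next attempt, let the referee select a morphism for which the test fails. Otherwise let it select arbitrarily. No attempt succeeds. The run cannot stop, since it could stop only in a deadlock. Hence the delay is infinite, and $\rho_{\rm live}(d)=\infty$ whenever $K_d\ne\emptyset$. ∎

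## VII. Conclusion

For normal supervisors, the comparison of modular and monolithic enforcement asked for in [1] can be carried out for all delays at once. The delays at which modular enforcement loses nothing form a computable, ultimately periodic set. If the modular closed loop may deadlock, the price of matching the monolithic optimum is eventually infinite or has an integer degree bounded by the number of modules. If it must be deadlock-free, finiteness is decidable for common observable shared events and undecidable for three modules in a line.

The synthesized supervisors operate locally, but the tests and the synthesis use the global plant. It remains open which classes of plants allow the degree to be computed from local abstractions. It is also open whether the classification extends to supervisors that disable unobservable events.

## References

[1] S. Hu, S. Miao, J. Komenda, and Z. Li, "Active prognosis and diagnosis of modular discrete-event systems," arXiv:2512.10684, version of December 2025.

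[2] M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, and D. Teneketzis, "Diagnosability of discrete-event systems," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[3] M. Sampath, S. Lafortune, and D. Teneketzis, "Active diagnosis of discrete-event systems," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[4] S. Haar, S. Haddad, T. Melliti, and S. Schwoon, "Optimal constructions for active diagnosis," *J. Comput. Syst. Sci.*, vol. 83, 2017.

[5] S. Haar, S. Haddad, S. Schwoon, and L. Ye, "Active prediction for discrete event systems," in *Proc. FSTTCS*, 2020.

[6] X. Yin and S. Lafortune, "A uniform approach for synthesizing property-enforcing supervisors for partially-observed discrete-event systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[7] Y. Willner and M. Heymann, "Supervisory control of concurrent discrete-event systems," *Int. J. Control*, vol. 54, 1991.

[8] K. Rudie and W. M. Wonham, "Think globally, act locally: Decentralized supervisory control," *IEEE Trans. Autom. Control*, vol. 37, 1992.

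[9] J. Komenda and T. Masopust, "Supervisory control of modular discrete-event systems under partial observation: Normality," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[10] S. Miao, J. Komenda, T. Masopust, and Y. Ji, "Supervisory control under partial observation: Where observation consistency becomes decidable," arXiv:2609.27899, 2026.

[11] P. A. Abdulla, P. Krcal, and W. Yi, "R-automata," in *Proc. CONCUR*, 2008.

[12] T. Brázdil, K. Chatterjee, A. Kučera, P. Novotný, D. Velan, and F. Zuleger, "Efficient algorithms for asymptotic bounds on termination time in VASS," in *Proc. LICS*, 2018.

[13] O. Kupferman, N. Piterman, and M. Y. Vardi, "From liveness to promptness," *Formal Methods Syst. Des.*, vol. 34, 2009.

[14] T. Colcombet, D. Kuperberg, and S. Lombardy, "Regular temporal cost functions," in *Proc. ICALP*, 2010.

[15] S. Jacobs, L. Tentrup, and M. Zimmermann, "Distributed synthesis for parameterized temporal logics," arXiv:1705.08112.

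[16] A. Nayyar, A. Mahajan, and D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[17] A. Pnueli and R. Rosner, "Distributed reactive systems are hard to synthesize," in *Proc. FOCS*, 1990.

[18] S. Tripakis, "Undecidable problems of decentralized observation and control on regular languages," *Inf. Process. Lett.*, vol. 90, 2004.

[19] R. J. Parikh, "On context-free languages," *J. ACM*, vol. 13, 1966.

[20] S. Ginsburg and E. H. Spanier, "Semigroups, Presburger formulas, and languages," *Pacific J. Math.*, vol. 16, 1966.

[21] J. R. Büchi and L. H. Landweber, "Solving sequential conditions by finite-state strategies," *Trans. Amer. Math. Soc.*, vol. 138, 1969.

[22] W. Zielonka, "Infinite games on finitely coloured graphs with applications to automata on infinite trees," *Theor. Comput. Sci.*, vol. 200, 1998.

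[23] E. L. Post, "A variant of a recursively unsolvable problem," *Bull. Amer. Math. Soc.*, vol. 52, 1946.
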